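\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\beq}{\begin{equation}}
\newcommand{\eeq}{\end{equation}}
\def\cA{{\cal A}}\def\cD{{\cal D}}\def\cF{{\cal F}}\def\cH{{\cal H}}
\def\cL{{\cal L}}\def\cN{{\cal N}}\def\cS{{\cal S}}\def\cT{{\cal T}}
\def\cU{{\cal U}}\def\cV{{\cal V}}\def\cX{{\cal X}}
\def\eps{\epsilon}\def\dist{{\rm dist}}\def\Run{{\rm Run}}

\title{Accelerating Sequential Convex Programming Methods\\ by Local Lipschitz Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how much Lu's sequential convex programming (SCP) method for structured nonlinear programs can gain from the choice of its ``local'' Lipschitz constants. We give two rules for choosing them. Both keep all iterates feasible, decrease the objective at every iteration, and use no extrapolation. Near a nondegenerate local minimizer, the first rule lowers the number of iterations per digit of accuracy from $O(L/\sigma)$ to $O(\sqrt{L(\nu+\sigma)}/\sigma)$. Here $L$ and $\nu$ bound the curvature of the smooth convex and concave parts of the Lagrangian, and $\sigma$ is the second-order growth constant. We prove that this is optimal: no choice of constants does better in the worst case, even with an arbitrary nonmonotone scheme. The second rule needs no nondegeneracy beyond a Slater-type condition, and accelerates the method globally. For convex problems it improves the complexity from $O(\eps^{-1})$ to $O(\eps^{-0.934})$. For nonconvex problems it replaces the factor $L$ in the complexity of finding an approximate KKT point by $L^{0.934}\nu^{0.066}$.
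\end{abstract}

\section{Introduction}\label{intro}

This paper concerns the structured nonlinear program
\beq\label{prob}
\begin{array}{ll}
\min & F(x):=f(x)+p(x)-u(x)\\
\mbox{s.t.} & c_i(x):=g_i(x)+q_i(x)-v_i(x)\le 0,\quad i=1,\ldots,m,\\
& x\in\cX,
\end{array}
\eeq
studied by Lu \cite{Lu}, where $\cX\subseteq\Re^n$ is closed and convex. Its feasible region is denoted by $\cF$. The following assumption is always in force.

\begin{assumption}
All functions $f,p,u,g_i,q_i,v_i$ are finite and convex on $\Re^n$. The functions $f,u,g_i,v_i$ have Lipschitz continuous gradients, with constants $L_f,L_u,L_{v_i}\ge0$ and $L_{g_i}>0$.
\end{assumption}

The convexity of $f$ and $g_i$ is only a normalization, since a multiple of $\|x\|^2$ can be added to both $f$ and $u$, or to both $g_i$ and $v_i$. The main restriction compared with \cite{Lu} is that $u$ and $v_i$ are smooth. The SCAD, $l_q$ and log penalties listed there are covered, as each is a multiple of $\|x\|_1$ minus such a function.

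Let $F^x$ and $c_i^x$ be the convex functions obtained from $F$ and $c_i$ by linearizing $f,u,g_i,v_i$ at $x$. The sequential convex programming (SCP) method of \cite{Lu} moves from $x\in\cF$ to the solution $y$ of
\beq\label{sub}
\min_{y\in\cX}\Big\{F^x(y)+\frac{l_f}2\|y-x\|^2:\ c_i^x(y)+\frac{l_{g_i}}2\|y-x\|^2\le0,\ i=1,\ldots,m\Big\}.
\eeq
It extends the moving balls method of Auslender, Shefi and Teboulle \cite{AST}. The basic version uses $l_f=L_f$ and $l_{g_i}=L_{g_i}$. To make it faster, Lu proposed a variant with two more features. The constants are ``local'': they are chosen freely, for instance by the Barzilai--Borwein formula \cite{BB}, and enlarged if $y$ is infeasible or fails a descent test. The test is nonmonotone: it compares $F(y)$ with the largest of the last $M+1$ objective values.

Bolte and Pauwels \cite{BP} and Yu, Pong and Lu \cite{YPL} later proved convergence of the iterates for such methods under the Kurdyka--{\L}ojasiewicz property. Local linear rates of related methods are surveyed in \cite{MBD}. The known complexity bounds are $O((L/\sigma)\log\eps^{-1})$ for $\sigma$-strongly convex problems \cite{AST,BDL}, $O(L/\eps)$ for convex problems \cite{BCP,BDL}, and $O(L/\eps^2)$ for an $\eps$-KKT point of a nonconvex problem \cite{BDL}, where $L$ is a Lipschitz constant for the gradient of the smooth part of the Lagrangian. To our knowledge, neither feature of the variant has been shown to improve these orders in the presence of nonlinear constraints.

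Without functional constraints, stepsizes alone can accelerate gradient methods. Young \cite{Young} showed this for quadratics. For convex functions, Altschuler and Parrilo \cite{AP} obtained $O(\eps^{-0.787})$ with the silver stepsizes, and Bok and Altschuler \cite{BA} extended this to the proximal gradient method; see also \cite{GSW,ZJ,ZLDC}. That exponent is optimal for predetermined stepsizes \cite{YL,JH}, though not for adaptive ones \cite{Ada}. These schedules contain steps that overshoot and are repaired later. They cannot be used directly in \eqref{sub}, where a step that overshoots leaves $\cF$.

We show that SCP can nevertheless be accelerated. We call $x\to y$ a \emph{monotone SCP step} if $y$ solves \eqref{sub} for some positive constants and
\beq\label{mono}
y\in\cF,\qquad F(y)\le F(x)-\frac{l_f}2\|y-x\|^2 .
\eeq
Any finite sequence of such steps is a run of Lu's variant with $M=0$ and no backtracking, if its parameters $c,L_{\min}$ are small enough and $L_{\max}$ is large enough. Our results are as follows.
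\begin{itemize}
\item[(i)] Near a nondegenerate local minimizer, monotone SCP steps reduce the error by a factor $\eps\le\sigma/L$ in $O(K\log(2/\eps))$ iterations (Theorem \ref{local-thm}), where
\beq\label{K}
K=\frac{\sqrt{L(\nu+\sigma)}}{\sigma}.
\eeq
Here $\nu$ bounds the curvature of the concave part of the Lagrangian, and $\sigma$ is the constant in the second-order sufficient condition. For convex problems $K=\sqrt{L/\sigma}$, as for Nesterov's method.
\item[(ii)] No choice of constants that keeps the iterates feasible improves on this order, whatever descent test is used (Theorem \ref{lower-thm}). So, for the worst-case local rate, local constants gain a factor of order exactly $\sqrt{L/(\nu+\sigma)}$, and nonmonotonicity adds at most a constant factor.
\item[(iii)] With general nonsmooth $p,q_i$ and a Slater-type condition, monotone SCP steps improve all three global bounds above (Theorem \ref{global-thm}). They become $O((L/\sigma)^\alpha\log\eps^{-1})$, $O((L/\eps)^{\alpha})$ and $O(L^\alpha\nu^{1-\alpha}/\eps^2)$, with $\alpha<0.934$. In these bounds $L$ and $\nu$ are computed from an a priori bound on the multipliers, and the constants depend on $m$.
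\end{itemize}

Subsection \ref{notation} fixes the notation. Section \ref{local} proves (i) and (ii), and Section \ref{global} proves (iii). The two sections are independent, and each specifies its own $L$ and $\nu$.

\subsection{Notation}\label{notation}

We write $\cT_\cX$ and $\cN_\cX$ for the tangent and normal cones of $\cX$, $\phi'(x;d)$ for a directional derivative, and $t^+=\max(t,0)$. The Lagrangian is $\cL(z,\lambda)=F(z)+\sum_i\lambda_ic_i(z)$, and $\cL^x$ is formed in the same way from $F^x$ and $c_i^x$. We put $B_\phi(y,x)=\phi(y)-\phi(x)-\nabla\phi(x)^T(y-x)$. If $\phi$ is convex and $\nabla\phi$ is $L_\phi$-Lipschitz, then \cite[Theorem 2.1.5]{Nes}
\beq\label{coco}
\|\nabla\phi(y)-\nabla\phi(x)\|^2\le2L_\phi B_\phi(y,x),\qquad 0\le B_\phi(y,x)\le\frac{L_\phi}2\|y-x\|^2.
\eeq
Expanding $B_\phi(\cdot,x)$ at $z$ and using \eqref{coco} gives
\beq\label{triangle}
B_\phi(y,x)\le2B_\phi(z,x)+L_\phi\|y-z\|^2 .
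\eeq

\section{An SCP method with the optimal local rate}\label{local}

In this section we consider a KKT point $x^*$ of \eqref{prob} with multiplier $\lambda^*$ and active set $\cA=\{i:c_i(x^*)=0\}$. Let $\cU$ be the largest subspace of $\cT_\cX(x^*)$ on which $p'(x^*;\cdot)$ and $q_i'(x^*;\cdot)$, $i\in\cA$, are linear. Let $P$ be the orthogonal projector onto
\[
\cV=\{d\in\cU:\ c_i'(x^*;d)=0,\ i\in\cA\}.
\]

\begin{assumption}\label{nondeg}
The set $\cX$ and the functions $p,q_i$ are polyhedral, and $f,u,g_i,v_i$ are $C^2$ near $x^*$. Moreover:
\begin{itemize}
\item[(a)] the functionals $c_i'(x^*;\cdot)$, $i\in\cA$, are linearly independent on $\cU$;
\item[(b)] $\lambda_i^*>0$ for $i\in\cA$, and $\cL'(x^*,\lambda^*;d)>0$ for $d\in\cT_\cX(x^*)\setminus\cU$, the derivative being taken in the first argument;
\item[(c)] $W=\nabla^2\big(f-u+\sum_i\lambda_i^*(g_i-v_i)\big)(x^*)$ satisfies $d^TWd\ge\sigma\|d\|^2$ on $\cV$, with $\sigma>0$.
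\end{itemize}
The numbers $\nu$ and $L$ satisfy $\nu\ge L_u+\sum_i\lambda_i^*L_{v_i}$ and $L\ge\max\{\sigma,\nu,L_f+\sum_i\lambda_i^*L_{g_i}\}$.
\end{assumption}

For a smooth problem with $\cX=\Re^n$, conditions (a)--(c) are linear independence, strict complementarity and second-order sufficiency.

Near $x^*$, an SCP step acts like a gradient step on $\cV$ with stepsize $1/(l_f+\sum_i\lambda_il_{g_i})$. We will make these stepsizes the reciprocals of Chebyshev roots. A long step is compatible with \eqref{mono} only along a direction of small curvature. We therefore arrange for the earlier steps to remove the components of large curvature first.

For a power of two $N$ and $\omega\in(0,\pi)$, define a list $\cH(N,\omega)$ of $N$ stepsizes by
\[
\cH(1,\omega)=\Big(\frac1{4L(1-\cos\omega)}\Big),\qquad \cH(2N,\omega)=\big(\cH(N,\pi-\omega/2),\ \cH(N,\omega/2)\big).
\]
Orderings of this kind are due to Lebedev and Finogenov \cite{LF}; see also \cite{AGZ}. We call $\cH(N,\pi/2)$ a \emph{pass of degree $N$}. Let $\bar N$ be the largest power of two with $\bar N^2\nu\le L$, and $\bar N=\infty$ if $\nu=0$. Put $h_0=1/(4L)$, and let $h_1,h_2,\ldots$ be the concatenation of the passes of degrees $\min\{2^{\lfloor i/100\rfloor},\bar N\}$, $i=0,1,\ldots$.

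\bigskip\noindent
{\bf SCP method with Chebyshev constants for \eqref{prob}:}\\[5pt]
Take $x^0\in\cF$, and set $k=j=0$.
\begin{itemize}
\item[1)] Put $x=x^k$ and $h=h_j$. Let $\hat y$ solve \eqref{sub} with $l_f=1/h$ and all $l_{g_i}=0$, and put $a=(x-\hat y)/h$. If $j=0$, set $\gamma=\|a\|$, and stop if $\gamma=0$. If $\|a\|<\gamma/2$, set $j=0$ and repeat step 1).
\item[2)] With a Lagrange multiplier $\hat\lambda$ from step 1), let $y$ solve \eqref{sub} for
\beq\label{rule}
l_{g_i}=\frac{2B_{g_i}(\hat y,x)}{\|\hat y-x\|^2}+\frac{L_{g_i}}{8Lh},\qquad l_f=\frac1h-\sum_i\hat\lambda_il_{g_i}.
\eeq
\item[3)] If $\hat\lambda$ exists, $l_f>0$ and \eqref{mono} holds, set $x^{k+1}=y$ and $j\leftarrow j+1$. Otherwise let $x^{k+1}$ solve \eqref{sub} with $l_f=L$, $l_{g_i}=L_{g_i}$, and set $j=0$.
\item[4)] Increase $k$ by one and return to step 1).
\end{itemize}
{\bf end}
\bigskip

By \eqref{coco}, the fallback in step 3) also satisfies \eqref{mono}. So every iteration is a monotone SCP step. It uses the gradients at $x^k$ only, and at most four subproblems. The constant $\sigma$ is not needed. Step 2) is akin to the second-order correction in feasible SQP methods \cite{PT}. The iterations between two consecutive resets of $j$ form a \emph{stage}.

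The analysis rests on two lemmas.

\begin{lemma}\label{cheb}
Let $\Pi_j(t)=\prod_{i=1}^{j-1}(1-h_it)$ for $j\ge1$, and let $t\in[0,L]$.
\begin{itemize}
\item[(i)] $|\Pi_j(t)|\le1$ and $h_j\nu\le1/4$.
\item[(ii)] Either $h_j=1/(4L)$, or $h_jt\,\Pi_j(t)^2\le1/25$ for all $t\in[0,L]$.
\item[(iii)] For some $j\le220K$ we have $|\Pi_j|\le e^{-2}$ on $[\sigma,L]$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\cos\theta=1-t/(4L)$ and $C_{N,\omega}=(\cos N\theta-\cos\omega)/(1-\cos\omega)$. Since $C_{2N,\omega}=C_{N,\pi-\omega/2}\,C_{N,\omega/2}$, the product of $1-ht$ over $\cH(N,\omega)$ is $C_{N,\omega}$. Also $|C_{N,\pi-\omega/2}|\le1$, because $\cos(\pi-\omega/2)\le0$. By induction on $N$, the product over any proper initial part of $\cH(N,\omega)$ has modulus at most $1$. A complete pass gives $\cos N\theta$. Differentiating at $t=0$ shows that its stepsizes sum to $N^2/(4L)$. This proves (i).

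Let $h_j$ belong to a pass of degree $N\ge2$, and put $s=N^2t/(4L)$, so that $h_jt\le s$. The passes of smaller degree contribute the factor $Q_N^{100}$ to $\Pi_j$, where $Q_1=1$ and $Q_{2N}=Q_N\cos N\theta$. From $\sin N\theta=NQ_N\sin\theta$ we get
\[
Q_{2N}^2=Q_N^2(1-N^2Q_N^2\sin^2\theta)\le\frac{Q_N^2}{1+N^2Q_N^2\sin^2\theta}\le\frac1{1+N^2\sin^2\theta}.
\]
As $\sin^2\theta\ge t/(4L)$, it follows that $Q_N^2\le(1+s/4)^{-1}$. Hence $h_jt\,\Pi_j^2\le s/(1+25s)\le1/25$. In a pass of degree $1$ we have $h_j=1/(4L)$. This proves (ii).

For (iii), let $N$ be the smaller of $\bar N$ and the least power of two not below $\sqrt{L/\sigma}$. Then $\frac12\sqrt{L/(\nu+\sigma)}\le N\le2K$. Choose $j$ just after $\lceil8L/(\sigma N^2)\rceil$ passes of degree $N$. These passes exist, since their number is at most $8$ if $N<\bar N$. Then $j\le1+101N+8L/(\sigma N)\le220K$. Let $t\in[\sigma,L]$ and $s=N^2t/(4L)$. If $s\le1$, each of these passes contributes a factor in $[0,e^{-s}]$, so $|\Pi_j(t)|\le e^{-2}$. If $s>1$, then $N\ge2$ and $|\Pi_j(t)|\le|Q_N|^{100}\le(5/4)^{-50}$.
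\end{proof}

\begin{lemma}\label{expand}
Suppose that Assumption \ref{nondeg} holds. Let $x\in\cF$ tend to $x^*$, while $l_f$ and the $l_{g_i}$ range over compact subsets of $(0,\infty)$ and $[0,\infty)$, respectively. Then \eqref{sub} has Lagrange multipliers. Its solution $y$ and any multiplier $\lambda$ satisfy, uniformly,
\[
\lambda=\lambda^*+o(1),\qquad y-x^*=P(I-W/l)(x-x^*)+o(\|x-x^*\|),
\]
where $l=l_f+\sum_i\lambda_il_{g_i}$.
\end{lemma}

\begin{proof}
Put $e=x-x^*$ and $d=y-x$. The point $x^*$ minimizes $\cL^{x^*}(\cdot,\lambda^*)$ over $\cX$, and $\cL^x-\cL^{x^*}$ is an affine function whose coefficients tend to zero. Thus
\[
F(x)-\frac{l_f}2\|d\|^2\ge F^x(y)\ge\cL^x(y,\lambda^*)\ge F(x^*)-o(1)(1+\|d\|),
\]
and $d\to0$. By (a) there is $\bar d\in\cU$ with $c_i'(x^*;\bar d)=-1$ for $i\in\cA$. For a small fixed $t>0$, the point $x^*+t\bar d$ is a Slater point of all these subproblems, with a uniform margin. So multipliers exist and are bounded. Their limits are multipliers at $x^*$, and hence equal $\lambda^*$ by (a). For $x$ near $x^*$, therefore, $\lambda_i>0$ exactly when $i\in\cA$.

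The point $y$ minimizes $z\mapsto\cL^x(z,\lambda)+l\,d^Tz$ over $\cX$. Write $y-x^*=d_1+d_2$ with $d_1\in\cU$ and $d_2\perp\cU$. By polyhedrality, $x^*+d_1\in\cX$, $d_2\in\cT_\cX(x^*)$, and the value of this function at $y$ exceeds its value at $x^*+d_1$ by $\cL'(x^*,\lambda^*;d_2)+o(1)\|d_2\|$. Condition (b) and compactness now force $d_2=0$.

The functions $p$ and $q_i$, $i\in\cA$, are affine on $x^*+\cU$ near $x^*$. Subtract the stationarity conditions of $y$ and $x^*$ along $\cV$. The terms $(\lambda_i-\lambda_i^*)c_i'(x^*;\cdot)$ vanish there, and we obtain $P(We+l\,d)=o(\|e\|)$. The active constraints of \eqref{sub} give $c_i'(x^*;y-x^*)=O(\|e\|^2+\|d\|^2)$ for $i\in\cA$. Hence $(I-P)(e+d)=O(\|e\|^2+\|d\|^2)$. Since $d\to0$, these two relations imply $d=O(\|e\|)$, and then the stated expansion.
\end{proof}

We can now prove the first main result.

\begin{theorem}\label{local-thm}
Suppose that Assumption \ref{nondeg} holds, and let $K$ be given by \eqref{K}. For every $x^0\in\cF$ close enough to $x^*$, the iterates of the above method satisfy
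\[
\|x^k-x^*\|\le\frac{18L}\sigma\exp\Big(-\frac k{600K}\Big)\|x^0-x^*\|,
\]
and the method can stop only at $x^*$.
\end{theorem}

\begin{proof}
Consider a stage that starts at $x^*+e$, and let $\eta=\|e\|\to0$. We follow at most $220K$ of its iterations, so all the $o(\cdot)$ terms below are uniform. Note that $-\nu I\preceq W\preceq LI$. Let $A$ be the restriction of $PW$ to $\cV$. Its spectrum lies in $[\sigma,L]$.

Put $E=(I-P)/h_0+PW$. This matrix is nonsingular by (c), and $\|E\|\le5L$. Lemma \ref{expand} gives $\gamma=\|Ee\|+o(\eta)$. So $\gamma$ has exact order $\eta$, and $\gamma\le6L\eta$. The vector $e_1=P(I-h_0W)e=e-h_0Ee$ lies in $\cV$, and $Ae_1=P(I-h_0W)Ee$. Therefore
\beq\label{e1}
\|Ae_1\|\le\tfrac54\gamma+o(\eta).
\eeq
We show by induction on $j$ that the fallback is not used, and that for $j\ge1$ the quantities in step 1) satisfy
\beq\label{track}
x-x^*=\Pi_j(A)e_1+o(\eta),\qquad a=\Pi_j(A)Ae_1+o(\eta).
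\eeq
Suppose that step 2) is reached, so that $\|a\|\ge\gamma/2$. Then $h\,a^TWa\le\|a\|^2/4+o(\eta^2)$. This is clear if $h=1/(4L)$. Otherwise Lemma \ref{cheb}(ii), \eqref{e1} and \eqref{track} bound the left side by $\gamma^2/16+o(\eta^2)$. The function $\phi=f+\sum_i\lambda_i^*g_i$ has $\nabla^2\phi(x^*)\preceq W+\nu I$, and $h\nu\le1/4$. Since $\hat y-x=-ha$, we get
\beq\label{flat}
\frac{2B_\phi(\hat y,x)}{\|\hat y-x\|^2}\le\frac1{2h}+o(1).
\eeq
As $\hat\lambda\to\lambda^*$, \eqref{rule} and \eqref{flat} yield $3/(8h)-o(1)\le l_f\le1/h$. So Lemma \ref{expand} also applies in step 2). There $l=1/h+o(1)$, and hence $y=\hat y+o(\eta)$. Consequently
\[
c_i(y)\le B_{g_i}(y,x)-\frac{l_{g_i}}2\|y-x\|^2=-\frac{L_{g_i}}{16Lh}\|\hat y-x\|^2+o(\eta^2)<0 .
\]
The Lagrangian of \eqref{sub} is strongly convex with modulus $l$. Comparing its values at $x$ and $y$ gives
\[
F(y)\le F^x(y)+B_f(y,x)\le F(x)-\frac{l_f+l}2\|y-x\|^2+B_f(y,x),
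\]
and $B_f(y,x)\le\frac l2\|y-x\|^2$ by \eqref{flat}. Thus \eqref{mono} holds and $y$ is accepted. Lemma \ref{expand} then gives \eqref{track} for $j+1$.

By \eqref{e1}, \eqref{track} and Lemma \ref{cheb}(iii), the stage ends within $220K$ iterations, because $\frac54e^{-2}<\frac12$. By Lemma \ref{cheb}(i), the iterates it produces lie within $2\gamma/\sigma$ of $x^*$. Since $E=A$ on $\cV$, the next stage starts with the parameter $\|a\|+o(\eta)\le2\gamma/3$.

All of this holds for $\eta\le\eta_0$, with some $\eta_0>0$. Let $\|x^0-x^*\|\le\sigma\eta_0/(12L)$. By induction, the iterates produced in stage $i=0,1,\ldots$ lie within $(12L/\sigma)(2/3)^i\|x^0-x^*\|\le\eta_0$ of $x^*$. The stage that produces $x^k$ has $i\ge k/(220K)-1$, and the result follows.
\end{proof}

The next theorem shows that $K$ cannot be improved. It puts no restriction on how the constants are found, and requires no descent at all. As usual for such bounds \cite{Nem}, the dimension grows with the number of iterations.

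\begin{theorem}\label{lower-thm}
Let $0<\sigma\le L/4$, $0\le\nu\le L/2$ and $k\ge1$. There is a problem \eqref{prob} with quadratic data, $m\le1$ and $n\le k+2$, whose global minimizer $x^*$ satisfies Assumption \ref{nondeg}, and which has points $x^0\in\cF\setminus\{x^*\}$ arbitrarily close to $x^*$ with the following property. If $x^1,\ldots,x^k\in\cF$ are generated by \eqref{sub} with any constants $l_f>0$, $l_{g_i}\ge0$, which may change at each iteration, then
\[
\|x^j-x^*\|\ge\frac12\exp\Big(-\frac{12k}K\Big)\|x^0-x^*\|,\qquad j=1,\ldots,k.
\]
\end{theorem}

\begin{proof}
Let $\sigma=t_0<\cdots<t_k=L/2$ be the extremal points of the Chebyshev polynomial $T_k$ transferred to $[\sigma,L/2]$, and let $\ell_0,\ldots,\ell_k$ be the Lagrange basis for these nodes. The signs of $\ell_i(-\nu)$ alternate, so
\[
\Theta:=\sum_i|\ell_i(-\nu)|=T_k\Big(1+\frac{2(\nu+\sigma)}{L/2-\sigma}\Big)\le\exp\Big(4k\sqrt{\frac{\nu+\sigma}L}\Big).
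\]
Let $A={\rm diag}(t_0,\ldots,t_k)$. Define a unit vector $w$ by $2w_i^2=|\ell_i(-\nu)|/\Theta$ for $i\ge1$ and $2w_0^2=1+|\ell_0(-\nu)|/\Theta$. By interpolation and the Cauchy--Schwarz inequality, every polynomial $\Pi$ of degree at most $k$ satisfies
\beq\label{interp}
\sqrt2\,\|\Pi(A)w\|\ge\max\{|\Pi(\sigma)|,\ |\Pi(-\nu)|/\Theta\}.
\eeq

Case 1): $\nu\le2\sigma$. Take the unconstrained problem with $F(x)=f(x)=x^TAx/2$, and $x^0=\eta w$ with $\eta>0$. Then $x^j=\Pi(A)x^0$, where $\Pi$ is a product of factors $1-t/l_f$. Thus $\Pi(-\nu)\ge1$. Since $\Theta\le e^{12k/K}$ in this case, \eqref{interp} gives the claim.

Case 2): $\nu>2\sigma$. Let $\bar A={\rm diag}(0,A)$, $\cX=\Re^{k+2}$, $m=1$, and
\[
f(x)=\tfrac12x^T\bar Ax,\qquad u(x)=\tfrac\nu2\|x\|^2,\qquad g_1(x)=\tfrac\nu2(\|x\|^2-1),\qquad p=q_1=v_1=0.
\]
The point $x^*=(1,0)$ is a global minimizer and satisfies Assumption \ref{nondeg}, with $\lambda^*=1$ and $W=\bar A$. Take $x^0=(\sqrt{1-\eta^2},\eta w)$ with $0<\eta<1$, so that $\|x^0-x^*\|\le\sqrt2\eta$.

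Subproblem \eqref{sub} always has a Slater point here. With its multiplier $\lambda$, stationarity reads
\[
(l_f+\lambda l_{g_1})\,y=(rI-\bar A)x,\qquad r=\nu+l_f+\lambda(l_{g_1}-\nu).
\]
If $\lambda>0$, the constraint of \eqref{sub} is active, so $0\ge g_1(y)=\frac12(\nu-l_{g_1})\|y-x\|^2$. Hence $r>\nu$ whenever $y\ne x$. It follows that $x^j$ is a positive multiple of $\Pi(\bar A)x^0$, where $\Pi(t)=\prod_i(1-t/r_i)$ has degree at most $k$ and all $r_i>\nu$. With $S=\sum_i1/r_i$, we have $\Pi(\sigma)\ge4^{-\sigma S}$ and $\Pi(-\nu)\ge2^{\nu S}$. Take the geometric mean of the two terms in \eqref{interp}, with weights proportional to $\nu$ and $2\sigma$. Then $S$ cancels, and
\[
\sqrt2\,\|\Pi(A)w\|\ge\Theta^{-2\sigma/(\nu+2\sigma)}\ge e^{-8k/K}.
\]
The distance from $x^*$ to the line spanned by $\Pi(\bar A)x^0$ is at least $\eta\min\{1,\|\Pi(A)w\|\}$. This completes the proof.
\end{proof}

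\begin{remark}\rm
The two choices of constants in \cite{Lu} can need order $L/\sigma$ iterations per digit. Take $m=0$, $F(x)=f(x)=(Lx_1^2+\sigma x_2^2)/2$, and $x^0$ a multiple of $(\sigma,L)$. The global constant multiplies $x_2$ by $1-\sigma/L$ at each iteration. The Barzilai--Borwein formula, started from $(L+\sigma)/2$, returns that value forever. It multiplies $\|x\|$ by $(L-\sigma)/(L+\sigma)$ at each iteration (cf.\ \cite{LS}).
\end{remark}

\section{A globally accelerated SCP method}\label{global}

We now drop Assumption \ref{nondeg}. Let $\hat F^x$ and $\hat c_i^x$ be obtained from $F$ and $c_i$ by linearizing only $u$ and $v_i$ at $x$. They are convex, and they majorize $F,F^x$ and $c_i,c_i^x$, respectively. Let $\cD=\{x\in\cX:c_i(x)<0\ \forall i\}$.

\begin{assumption}\label{slater}
We have $x^0\in\cD$, and $\cS=\{x\in\cF:F(x)\le F(x^0)\}$ is bounded. For each $x\in\cS$ there is $\bar x\in\cX$ with $\hat c_i^x(\bar x)<0$ for all $i$.
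\end{assumption}

The last condition follows from the Slater condition of \cite{Lu} imposed on $\cS$. For convex constraints it holds with $\bar x=x^0$. Let $F^*$ be the optimal value and $\Delta=F(x^0)-F^*$. By compactness there are $G,R,\chi>0$ with ${\rm diam}\,\cS\le R$ and $\Delta\le GR$ such that, for each $x\in\cS$, the function $F^x$ has a subgradient of norm at most $G$ at $x$, and $\bar x$ can be chosen with
\beq\label{uniform}
\|\bar x-x\|\le R,\qquad\hat F^x(\bar x)\le F(x)+GR,\qquad\hat c_i^x(\bar x)\le-\chi L_{g_i}\quad\forall i.
\eeq
In this section we set
\[
\Gamma=2^{15}GR/\chi,\qquad\nu=L_u+\Gamma\max_iL_{v_i}/L_{g_i},\qquad L\ge L_f+\nu+m(\Gamma+G/R),\quad L>0,
\]
where the maximum is $0$ if $m=0$. We also put
\[
\bar m=m+1,\quad\beta=2^{-10},\quad\rho=1+\sqrt2,\quad\tau=\frac\vartheta L,\quad\alpha=\frac{3\log\rho}{4\log\rho-\log2}=0.9335\ldots
\]
Here $\vartheta\in(0,1)$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants that may change from line to line.

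The difficulty is that the multipliers may now change abruptly, and each constraint needs its own safety margin. We let a logarithmic barrier select the margins. The method works in stages. A stage has a parameter $\gamma>0$, which determines
\[
\mu=\beta\tau\gamma^2/\bar m,\qquad\Phi(z)=F(z)-\mu\sum_i\log(-c_i(z)),
\]
with $\Phi=\infty$ outside $\cD$. The convex functions $\Phi^x$ and $\hat\Phi^x$ are formed in the same way from $F^x,c_i^x$ and $\hat F^x,\hat c_i^x$. The \emph{trial step of length $h$} from $x\in\cD$ consists of
\beq\label{trial}
y=\arg\min_z\Big\{\Phi^x(z)+\frac{\|z-x\|^2}{2h}\Big\},\quad a=\frac{x-y}h,\quad s_i=-c_i^x(y),\quad\lambda_i=\frac\mu{s_i}.
\eeq
We associate with it the functions $\phi=f+\sum_i\lambda_ig_i$ and $\psi=u+\sum_i\lambda_iv_i$, and the test
\beq\label{test}
\|a\|\ge\gamma/16,\qquad B_f(y,x)\le\beta\tau\gamma^2,\qquad B_{g_i}(y,x)\le s_i/2\quad\forall i.
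\eeq
Finally, let $r(x)=\|x-\hat y\|/\tau$, where $\hat y$ solves \eqref{sub} with $l_f=1/\tau$ and all $l_{g_i}=0$.

The lengths $H_j=\tau\rho^j$ satisfy $H_j=2H_{j-1}+H_{j-2}$. The following procedure $\Run(j)$ updates the current point. If it is completed, its steps have total length $H_j$.
\begin{itemize}
\item For $j\le1$, compute the trial step of length $H_j$. If $\|a\|<\gamma/8$, end the stage at once. Otherwise move to $y$ (a \emph{short step}).
\item For $j\ge2$, call $\Run(j-1)$, and then compute the trial step of length $H_{j-2}$. If \eqref{test} holds and $\|a\|\le2\gamma$, move to $y$ (a \emph{long step}); otherwise reject it and call $\Run(j-2)$. Finally call $\Run(j-1)$ again.
\end{itemize}
Without rejections this is the recursive pattern of the silver stepsizes \cite{AP}. Repeating such patterns with growing size, as we do next, is an idea of \cite{ZLDC}.

\bigskip\noindent
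{\bf SCP method with recursive backtracking for \eqref{prob}:}\\[5pt]
Start from $x=x^0$.
\begin{itemize}
\item[1)] Begin a stage with $\gamma=r(x)$. Stop if $\gamma=0$; then $x$ is a KKT point.
\item[2)] Call $\Run(0)$ (the \emph{opening step}).
\item[3)] In \emph{round} $j=1,2,\ldots$, call $\Run(j)$ exactly $\lceil\bar m(\rho^3/2)^j\rceil$ times. Each of these calls is a \emph{block}. Before each block, end the stage if $\nu(t+H_j)>\vartheta$, where $t$ is the total length of the steps taken so far in the stage.
\item[4)] When the stage ends, return to step 1).
\end{itemize}
{\bf end}
\bigskip

Note that $\nu t\le\vartheta$ at all times, and that a block of length $H$ begins only when $H\le\rho t$.

We first collect some identities. The optimality condition of \eqref{trial} is
\beq\label{opt}
\cL^x(z,\lambda)\ge\cL^x(y,\lambda)+a^T(z-y)=F^x(y)-m\mu+a^T(z-y)\qquad\forall z\in\cX.
\eeq
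With $\hat a=(x-\hat y)/\tau$, that of $\hat y$ is
\beq\label{opt0}
F^x(z)\ge F^x(\hat y)+\hat a^T(z-\hat y)\qquad\mbox{for all $z\in\cX$ with $c_i^x(z)\le0$ for all $i$}.
\eeq
Taking $z=x$ in \eqref{opt0} shows that $r(x)\le G$ on $\cS$. For $h=\tau$, adding \eqref{opt} at $\hat y$ to \eqref{opt0} at $y$ gives $\tau\|a-\hat a\|^2\le m\mu$. Thus
\beq\label{compare}
\big|\,\|a\|-r(x)\big|\le\gamma/32\qquad\mbox{if }h=\tau.
\eeq
Let $\Xi(s)=s-1-\log s\ge0$ and $\kappa=\mu\sum_i(1+\log(\lambda_i/\mu))$. Then
\beq\label{barrier}
\Phi(z)=\cL(z,\lambda)+\kappa+\mu\sum_i\Xi(-\lambda_ic_i(z)/\mu)\qquad\forall z\in\cD,
\eeq
and the same identity holds for the linearized functions. In particular $\Phi^x(y)=\cL^x(y,\lambda)+\kappa$, and \eqref{opt} implies
\beq\label{minor}
\Phi(z)\ge\Phi^x(y)+a^T(z-y)+B_\phi(z,x)-B_\psi(z,x).
\eeq
The role of the squared gradient norm will be played by
\[
\Psi(x)=\sup_b\Big\{\frac2\tau\big[\Phi(x)-\Phi^x(x-\tau b)\big]-\|b\|^2\Big\}.
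\]
Since $\Phi^x$ is convex and $\Phi^x(x)=\Phi(x)$,
\beq\label{slope}
\Phi(x)-\Phi^x(x-hb)\le\frac h2\big(\Psi(x)+\|b\|^2\big)\qquad\forall b\in\Re^n,\ h\ge\tau.
\eeq
A trial step has $\Phi(x)-\Phi^x(y)\ge h\|a\|^2$. Hence $\|a\|^2\le\Psi(x)$ whenever $h\ge\tau$.

The first lemma identifies the local Lipschitz constants that the method uses.

\begin{lemma}\label{isSCP}
Let $x\in\cD$ and $h\ge\tau$, and suppose that \eqref{test} holds. Then $y\in\cD$ and $F(y)\le F(x)-h\|a\|^2/2$. Moreover, $x\to y$ is a monotone SCP step with
\[
l_{g_i}=\frac{2s_i}{\|y-x\|^2},\qquad l_f=\frac1h-\sum_i\lambda_il_{g_i}\in\Big[\frac1{2h},\frac1h\Big].
\]
\end{lemma}

\begin{proof}
We have $h\|a\|^2\ge4\beta\tau\gamma^2\ge4m\mu$, so $\sum_i\lambda_il_{g_i}=2m\mu/(h\|a\|)^2\le1/(2h)$. All constraints of \eqref{sub} are active at $y$. By \eqref{opt}, $y$ minimizes its Lagrangian $\cL^x(\cdot,\lambda)+\|\cdot-x\|^2/(2h)$ over $\cX$. So $y$ solves \eqref{sub}. Next, $c_i(y)\le-s_i+B_{g_i}(y,x)<0$. Finally, \eqref{opt} at $z=x$ gives $F(y)\le F(x)-h\|a\|^2+m\mu+B_f(y,x)\le F(x)-h\|a\|^2/2$.
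\end{proof}

As long as the steps satisfy \eqref{test}, the iterates stay in $\cS\cap\cD$, and
\beq\label{decrease}
\mbox{steps of total length $t$ decrease $F$ by at least $t\gamma^2/512$.}
\eeq
We call a length $h$ \emph{permitted} if $\tau\le h\le5\max\{\tau,t\}$. Once a block of length $H$ has begun, all $h\in[\tau,2H]$ are permitted.

\begin{lemma}\label{mult}
Suppose that all steps so far satisfy \eqref{test}. Let $x$ be an iterate with $r(x)\le4\gamma$. For a trial step of permitted length with $\|a\|\le3\gamma$, we have $\sum_i\lambda_iL_{g_i}\le\Gamma$. Hence $\nabla\phi$ is $L$-Lipschitz and $\nabla\psi$ is $\nu$-Lipschitz. The same is true if $\hat\Phi^x$ replaces $\Phi^x$ and $\hat c_i^x$ replaces $c_i^x$ in \eqref{trial}.
\end{lemma}

\begin{proof}
We may assume $m\ge1$, so that $\tau G\le R$. By \eqref{decrease} and $\gamma\le G$, we have $h\gamma^2\le2560\,GR$. Relation \eqref{opt0} at $z=y$ gives $F^x(y)\ge F(x)-\tau G^2-12h\gamma^2$. Now \eqref{opt} at $z=\bar x$ and \eqref{uniform} yield
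\[
\chi\sum_i\lambda_iL_{g_i}\le GR+\tau G^2+12h\gamma^2+m\mu+3\gamma R\le2^{15}GR.
\]
The argument applies to $\hat\Phi^x$ as well, because $\hat F^x\ge F^x$ and $\hat c_i^x\ge c_i^x$.
\end{proof}

\begin{lemma}\label{valid}
The opening step is always taken. Every step satisfies \eqref{test} and $\|a\|\le3\gamma$, and ends at a point with $\Psi(y)\le9\gamma^2$. A short step also satisfies
\beq\label{short}
\Psi(y)+\frac2h\big[\Phi(y)-\Phi^x(y)\big]^+\le(1+6\nu h)\|a\|^2.
\eeq
The opening step gives $\Psi(y)\le\frac32\gamma^2$ and
\beq\label{kkt}
\dist\big(0,\partial_y\cL(y,\lambda)+\cN_\cX(y)\big)\le2\gamma,\qquad\sum_i\lambda_i|c_i(y)|\le\tau\gamma^2.
\eeq
\end{lemma}

\begin{proof}
We use induction on the steps. By \eqref{compare}, the opening step has $31\gamma/32\le\|a\|\le33\gamma/32$. Any later step starts from a point with $\Psi(x)\le9\gamma^2$, so $\|a\|\le3\gamma$ and $r(x)\le4\gamma$. In both cases Lemma \ref{mult} applies.

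Write $B_i=B_{g_i}(y,x)$, $e=\sum_i\lambda_iB_i^2/s_i$ and $w=\nabla\phi(y)-\nabla\phi(x)$. Suppose first that $B_i\le s_i/2$ for all $i$. We have $-c_i(y)=s_i-B_i+B_{v_i}(y,x)$. Also $\Xi(1-b+b')\le b^2+b'$ for $b\in[0,1/2]$ and $b'\ge0$. So the last term of \eqref{barrier} at $z=y$ is at most $e+B_\psi(y,x)$. This gives
\beq\label{value}
\Phi(y)\le\Phi^x(y)+B_\phi(y,x)+e.
\eeq
By \eqref{opt}, the vector $\zeta=a+w-\nabla\psi(y)+\nabla\psi(x)$ lies in $\partial_y\cL(y,\lambda)+\cN_\cX(y)$. Hence $\Phi^y(z)\ge\Phi(y)-e-B_\psi(y,x)+\zeta^T(z-y)$ for all $z$, and so
\beq\label{psi}
\Psi(y)\le\big(\|a+w\|+\nu h\|a\|\big)^2+\frac{2e}\tau+\frac{\nu h^2\|a\|^2}\tau.
\eeq

Consider a short step, so that $h\le\rho\tau$. Then $L_f\|y-x\|^2\le C\vartheta\tau\gamma^2$, and
\[
L_{g_i}\|y-x\|^2/s_i\le\Gamma h^2\|a\|^2/\mu\le C\vartheta\le1/16
\]
for small $\vartheta$. Thus \eqref{test} holds. Put $B'=B_\phi(x,y)$. By convexity and \eqref{coco},
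\[
B_i^2\le\|\nabla g_i(y)-\nabla g_i(x)\|^2\|y-x\|^2\le2L_{g_i}B_{g_i}(x,y)\|y-x\|^2,
\]
so $e\le B'/8$. Furthermore, $-ha^Tw=B_\phi(y,x)+B'$ and $\|w\|^2\le2LB'\le B'/h$. Therefore
\[
\|a+w\|^2\le\|a\|^2-\big(2B_\phi(y,x)+B'\big)/h.
\]
Since $2e/\tau+2e/h\le7e/h\le B'/h$, relation \eqref{short} follows from \eqref{value} and \eqref{psi}. The claims on the opening step follow from \eqref{short}, $\|\zeta\|\le(1+\vartheta)\|a\|$, and $\sum_i\lambda_i|c_i(y)|\le m\mu+B_\psi(y,x)$.

Consider a long step in round $j$. The previous round had total length at least $\tau(\rho^4/2)^{j-1}\ge h^2/\tau$. Hence $\nu h\le\nu h^2/\tau\le\vartheta$. By \eqref{test} and \eqref{coco}, $\|w\|^2\le4\beta\vartheta\gamma^2$ and $2e/\tau\le\beta\gamma^2/2$. Since $\|a\|\le2\gamma$, \eqref{psi} gives $\Psi(y)\le5\gamma^2$.

By \eqref{short}, consecutive short steps multiply $\Psi$ by at most $\exp(6\nu t)\le\exp(6\vartheta)$. So $\Psi\le9\gamma^2$ throughout.
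\end{proof}

From now on, all iterates considered come after the opening step. We have $2ha^T(z-y)=\|y-z\|^2+h^2\|a\|^2-\|x-z\|^2$. Combining this with \eqref{minor}, \eqref{slope} and Lemma \ref{mult}, we see that every trial step of permitted length, taken or not, satisfies
\beq\label{T}
\|y-z\|^2+2h\big[\Phi(x)-\Phi(z)+B_\phi(z,x)\big]\le(1+\nu h)\|x-z\|^2+h^2\Psi(x)\qquad\forall z\in\cD.
\eeq
The next lemma adapts the recursive gluing of \cite{AP}, in the form of the composable schedules of \cite{GSW,ZJ}.

\begin{lemma}\label{glue}
Let a completed call of $\Run$ in step 3), or several consecutive completed blocks, lead from $x$ to $y$ with total length $H$. Then for all $z\in\cD$,
\beq\label{S}
\begin{split}
&\|y-z\|^2+2H[\Phi(y)-\Phi(z)]+H^2\Psi(y)\\
&\qquad\le\|x-z\|^2+\nu H(\|x-z\|+3H\gamma)^2+72\nu H^3\gamma^2.
\end{split}
\eeq
Moreover, $\Psi(y)\le\Psi(x)+117\nu H\gamma^2$.
\end{lemma}

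\begin{proof}
Steps of total length $H$ move the iterate by at most $3H\gamma$. If $\|x-z\|\le3H\gamma$, the last two terms of \eqref{S} are at most $108\nu H^3\gamma^2$. Suppose that \eqref{S} holds for a single call. Add its instance $z=x$ first to its instance $z=y$, and then to \eqref{T} with $h=H$ and $z=y$. We obtain
\beq\label{conseq}
\Phi(x)-\Phi(y)\ge H\Psi(y)-108\nu H^2\gamma^2,\qquad\Psi(y)\le\Psi(x)+117\nu H\gamma^2.
\eeq
So it suffices to prove \eqref{S}, which we do by induction. For a short step, it follows from \eqref{minor}, \eqref{short} and the identity preceding \eqref{T}.

Next, let a piece of length $T_1$ be followed by a single call of length $T_2$, both satisfying \eqref{S}. Add the two inequalities, and apply \eqref{conseq} to the second piece. This gives the left side of \eqref{S} with $H=T_1+T_2$. The error terms involving $z$ sum to at most $\nu H(\|x-z\|+3H\gamma)^2$. The others sum to
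\[
(72T_1^3+72T_2^3+216T_1T_2^2+117T_1^2T_2)\,\nu\gamma^2\le72\nu H^3\gamma^2.
\]
This covers consecutive blocks, and calls whose middle step is rejected.

It remains to treat a call of length $T$ from $x$ to $x_1$, followed by a long step of length $h=T/\rho$ to $x_2$ and a call of length $T$ to $y$. Here $H=2T+h=\rho T$. Put $D=\Phi(x_1)-\Phi(y)$. Adding \eqref{S}, \eqref{T} and \eqref{S} for the three pieces gives
\beq\label{sum}
\begin{split}
&\|y-z\|^2+2H[\Phi(y)-\Phi(z)]+2(T+h)D+(T^2-h^2)\Psi(x_1)+T^2\Psi(y)\\
&\qquad\le\|x-z\|^2+\nu H(\|x-z\|+3H\gamma)^2+144\nu T^3\gamma^2.
\end{split}
\eeq
Now add \eqref{T} for the long step at $z=y$ to \eqref{S} for the last piece at $z=x_1$ and at $z=y$. Using $\|x_2-x_1\|^2\le h^2\Psi(x_1)$, we find
\[
2T^2\Psi(y)\le2(T-h)D+2h^2\Psi(x_1)+224\nu T^3\gamma^2.
\]
Multiply this by $\rho$ and add it to \eqref{sum}. Since $\rho(T-h)=T+h$ and $2\rho h^2=T^2-h^2$, the terms with $D$ and $\Psi(x_1)$ cancel. Since $(1+2\rho)T^2=H^2$ and $144+224\rho\le72\rho^3$, we arrive at \eqref{S}.
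\end{proof}

In particular, $\Psi\le(\frac32+117\vartheta)\gamma^2\le2\gamma^2$ at the start and end of each completed block. The following lemma is the key to the analysis. It says that, up to a term caused by nonconvexity, a rejection forces a definite decrease of $\Psi$. If $\Psi$ is nearly constant, then the iterates track a segment along which $\Phi$ is nearly affine, and there the long steps pass the test.

\begin{lemma}\label{stable}
There is an absolute constant $c_0>0$ with the following property. Let three consecutive completed blocks, each of length $H$, lead from $x$ to $\tilde x$. If
\[
\delta:=[\Psi(x)-\Psi(\tilde x)]^++\nu H\gamma^2\le\frac{c_0\tau^2\gamma^2}{\bar mH^2},
\]
then no trial step is rejected in the first of these blocks.
\end{lemma}

\begin{proof}
\emph{The segment.} Let $\hat z$ minimize $\hat\Phi^x+\|\cdot-x\|^2/(4H)$. Put $b=(x-\hat z)/(2H)$, and let $\ell(z)=\hat\Phi^x(\hat z)+b^T(z-\hat z)$, an affine minorant of $\hat\Phi^x$. From \eqref{slope} and $\hat\Phi^x\ge\Phi^x$,
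\beq\label{eta}
0\le\eta:=\Phi(x)-\ell(x)\le H\big(\Psi(x)-\|b\|^2\big).
\eeq
Thus $\|b\|^2\le2\gamma^2$, and Lemma \ref{mult} applies to $\hat z$. As in \eqref{minor}, we obtain
\beq\label{ell}
\Phi(z)\ge\ell(z)-\frac\nu2\|z-x\|^2\qquad\forall z.
\eeq
Apply \eqref{S} to the three blocks with $z=x$. Use \eqref{ell} at $\tilde x$, together with $\|\tilde x-x\|^2+6Hb^T(\tilde x-x)\ge-9H^2\|b\|^2$. This gives $9(\Psi(\tilde x)-\|b\|^2)\le6\eta/H+C\nu H\gamma^2$. With \eqref{eta}, we conclude that
\beq\label{speed}
0\le\Psi(x)-\|b\|^2\le C\delta,\qquad\eta\le CH\delta.
\eeq
Let $z_s=x-sb$ for $0\le s\le2H$. By convexity, $\Phi(z_s)\le\hat\Phi^x(z_s)\le\ell(z_s)+\eta$, and in particular $z_s\in\cD$. By \eqref{ell}, every iterate $x'$ of the first block satisfies
\beq\label{affine}
\Phi(x')-\Phi(z_s)\ge b^T(x'-z_s)-CH\delta.
\eeq

\emph{Tracking the segment.} Consider a completed call of length $T\le H/2$ inside the first block. Let it lead from $x'$ to $x''$, and let $s$ be the total length of the steps from $x$ to $x'$. Put
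\[
\xi'=x'-z_s,\qquad\xi''=x''-z_{s+T},\qquad\omega=\Psi(x'')-\|b\|^2.
\]
Relation \eqref{S} at $z=z_s$, combined with \eqref{affine}, gives
\beq\label{t1}
\|\xi''\|^2+T^2\omega\le\|\xi'\|^2+CTH\delta.
\eeq
Let $y$ be the trial point from $x''$ for a length $h\in[\tau,H]$, and let $z=z_{s+T+h}$. In the same way, \eqref{T} and \eqref{affine} give
\beq\label{t2}
\|y-z\|^2+2hB_\phi(z,x'')\le\|\xi''\|^2+h^2\omega+ChH\delta.
\eeq
The case $h=H$ shows that $\|\xi''\|^2+H^2\omega\ge-CH^2\delta$. For $0\le h\le T$, the number $\theta=(T^2-h^2)/(H^2-T^2)$ lies in $[0,T/H]$. Therefore, by \eqref{t1},
\beq\label{t3}
\begin{split}
\|\xi''\|^2+h^2\omega&=(1+\theta)(\|\xi''\|^2+T^2\omega)-\theta(\|\xi''\|^2+H^2\omega)\\
&\le(1+T/H)\|\xi'\|^2+CTH\delta.
\end{split}
\eeq

\emph{Acceptance.} Suppose that the block contains a rejection, and consider the first one. By the recursive definition of $\Run$, the part of the block up to and including this trial is a sequence of pairs. Each pair is a completed call of some length $T\le H/\rho$, followed by a trial step of length $T/\rho$. The numbers $T$ sum to at most $H$, and the first pair has $\xi'=0$. By \eqref{t2} and \eqref{t3}, each pair multiplies the squared deviation from the points $z_s$ by at most $1+T/H$, and adds at most $CTH\delta$. The product of these factors is less than $3$. For the last pair, \eqref{t2} and \eqref{t3}, the latter also with $h=0$, thus yield
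\[
\|\xi''\|^2+\|y-z\|^2+2hB_\phi(z,x'')\le CH^2\delta\le Cc_0\tau^2\gamma^2/\bar m.
\]
Since $h\ge\tau$, it follows that $\|a-b\|=\|\xi''-(y-z)\|/h\le C\sqrt{c_0}\,\gamma$. The first short step of the block was taken, so $\Psi(x)\ge\gamma^2/64$. By \eqref{speed}, we get $\gamma/16\le\|a\|\le2\gamma$ if $c_0$ is small. By \eqref{triangle},
\[
B_\phi(y,x'')\le2B_\phi(z,x'')+L\|y-z\|^2\le Cc_0\tau\gamma^2/\bar m\le\mu/2
\]
if $c_0$ is small. As $B_\phi=B_f+\sum_i(\mu/s_i)B_{g_i}$ has nonnegative terms, \eqref{test} holds. So the step is accepted, a contradiction.
\end{proof}

\begin{lemma}\label{cost}
Every stage is finite. A stage whose steps have total length $t$ solves at most $C\bar m^{1-\alpha}(t/\tau)^\alpha$ convex subproblems, rejected trials included.
\end{lemma}

\begin{proof}
Finiteness follows from \eqref{decrease}. A block in round $j$ solves $2^j-1$ subproblems if nothing is rejected. In any case it solves at most $n_j$, where $n_0=n_1=1$ and $n_j=2n_{j-1}+n_{j-2}+1$, so that $n_j\le\frac32\rho^j$.

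Let $\Psi_0,\Psi_1,\ldots$ be the values of $\Psi$ at the boundaries of the completed blocks of round $j$. By Lemma \ref{glue}, $\sum_i(\Psi_i-\Psi_{i+1})^+\le2\gamma^2+117\nu t\gamma^2$. Hence the numbers $\delta$ of Lemma \ref{stable} sum to at most $C\gamma^2$ over the round. So at most $C\bar m\rho^{2j}$ of its blocks contain a rejection, counting also the last three. The cost of the round is therefore at most
\[
\lceil\bar m(\rho^3/2)^j\rceil\,2^j+C\bar m\rho^{2j}\rho^j\le C\bar m\rho^{3j}.
\]
If the stage ends in round $J\ge2$, then $t/\tau\ge\bar m(\rho^4/2)^{J-1}$. Its cost is at most $C\bar m\rho^{3J}=C\bar m(\rho^4/2)^{\alpha J}$, as required. Otherwise the cost is at most $2+t/\tau$, and $1\le t/\tau\le C\bar m$, so the bound holds again.
\end{proof}

We call $y\in\cF$ an \emph{$\eps$-KKT point} if there is $\lambda\ge0$ with $\dist(0,\partial_y\cL(y,\lambda)+\cN_\cX(y))\le\eps$ and $\sum_i\lambda_i|c_i(y)|\le\eps^2/L$. The main result of this section follows. The numbers of iterations and of function and gradient evaluations are at most the number of subproblems plus one.

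\begin{theorem}\label{global-thm}
Suppose that Assumption \ref{slater} holds. Every step of the above method is a monotone SCP step. For each $\eps>0$, the following statements hold with an absolute constant $C$.
\begin{itemize}
\item[(i)] If $u\equiv0$ and all $v_i\equiv0$, with $L_u=L_{v_i}=0$, then $F(x^k)-F^*\le\eps$ for all iterates after at most
\[
C\big(1+\bar m^{1-\alpha}(LR^2/\eps)^\alpha\big)
\]
subproblems. In particular, $F(x^k)-F^*=O(k^{-1.07})$.
\item[(ii)] If in addition $F(x)-F^*\ge\frac\sigma2\dist(x,\cX^*)^2$ on $\cS$, where $\cX^*$ is the solution set, then $C\bar m^{1-\alpha}(1+L/\sigma)^\alpha\log(2+LR^2/\eps)$ subproblems suffice. The method does not use $\sigma$.
\item[(iii)] If $\nu>0$, then some iterate is an $\eps$-KKT point after at most
\[
C\bar m^{1-\alpha}\Big(\frac L\nu\Big)^\alpha\Big(\frac{\nu\Delta}{\eps^2}+\log\Big(2+\frac G\eps\Big)\Big)
\]
subproblems.
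\end{itemize}
\end{theorem}

\begin{proof}
The first claim follows from Lemmas \ref{isSCP} and \ref{valid}. Call a stage \emph{cut} if it is ended by a short trial step, and \emph{full} otherwise. The distance $\|y-x\|$ in \eqref{trial} is nondecreasing in $h$. So \eqref{compare} shows that the parameter following a cut stage is at most $(\rho/8+1/32)\gamma\le\gamma/2$. The parameter following a full stage is at most $(\sqrt2+1/32)\gamma\le2\gamma$.

(i) Here $\nu=0$, so all stages are cut. Let $y$ be the result of an opening step. By \eqref{kkt} and the convexity of $\cL(\cdot,\lambda)$,
\beq\label{gap}
F(y)-F^*\le2\gamma\,\dist(y,\cX^*)+\tau\gamma^2.
\eeq
The opening step stays in $\cS$, so $\tau\gamma\le2R$, and thus $F(y)-F^*\le4\gamma R$. By \eqref{decrease}, the stage has $t\le CR/\gamma$. By Lemma \ref{cost}, it costs at most $C\bar m^{1-\alpha}(LR/\gamma)^\alpha$. The accuracy $\eps$ is reached at the opening of the first stage with $\gamma\le\eps/(4R)$. Summing the geometric series over the earlier stages proves (i).

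(ii) Now \eqref{gap} gives $F(y)-F^*\le8\gamma^2/\sigma+2\tau\gamma^2$. So every stage has $t/\tau\le C(1+L/\sigma)$. The first parameter is at most $2R/\tau$, and hence at most $C\log(2+LR^2/\eps)$ stages have $\gamma>\eps/(4R)$. Lemma \ref{cost} gives (ii).

(iii) By \eqref{kkt}, it suffices to reach a stage with $\gamma\le\eps/2$. A full stage has $t\ge\vartheta/(4\nu)$. By \eqref{decrease}, at most $C\nu\Delta/\eps^2$ of the earlier stages are full. The first parameter is at most $G$. So the number of earlier cut stages exceeds the number of full ones by at most $C\log(2+G/\eps)$. Every stage has $t/\tau\le L/\nu$, and Lemma \ref{cost} completes the proof.
\end{proof}

\begin{remark}\rm
\begin{itemize}
\item[(a)] Unlike the local rate, the exponent $\alpha$ is not claimed to be optimal. Methods with extrapolation, which are not of the form \eqref{sub}, attain $O(\eps^{-1/2})$ on convex problems \cite{ZL}. The best global exponent for SCP steps remains open.
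\item[(b)] The absolute constants have not been optimized. In Theorem \ref{global-thm} they are large, and $L$ contains a factor $m$. That theorem improves the order of the worst-case bounds; we make no claim about its practical speed.
\end{itemize}
\end{remark}

\end{document}
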